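# A SHORT CONVERGENCE PROOF OF VARIABLE SMOOTHING FOR DC COMPOSITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give an elementary proof of the convergence theorem of Yazawa, Kume and Yamada for variable smoothing of difference-of-convex (DC) composite functions. After one change of variable in the Moreau envelope, the required properties of the envelope are visible in the function being minimized. The algorithm then becomes a descent method for one fixed function, and DC criticality follows by taking a limit in a convexity inequality. The proof uses neither proximity operators nor subdifferential calculus, and it gives the convergence rate with an explicit constant. It also shows that the asymptotic conclusions hold without the descent assumption of the original theorem.**

## I. INTRODUCTION

This paper concerns the following problem, studied by Yazawa, Kume and Yamada [1].

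**Problem I.1** (DC composite type problem).

$$
\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x):=h(x)+(f-g)\circ\mathfrak S(x), \tag{1}
$$

where

- (a) $h:\mathbb R^d\to\mathbb R$ has an $L_{\nabla h}$-Lipschitz gradient;
- (b) $f,g:\mathbb R^n\to\mathbb R$ are Lipschitz with constants $L_f,L_g$, and are $\eta$-weakly convex for some $\eta>0$, i.e., $f+\frac\eta2\|\cdot\|^2$ and $g+\frac\eta2\|\cdot\|^2$ are convex;
- (c) $\mathfrak S:\mathbb R^d\to\mathbb R^n$ has an $L_{\mathrm D\mathfrak S}$-Lipschitz derivative;
- (d) $\inf F>-\infty$.

The algorithm of [1] replaces $f$ and $g$ by their Moreau envelopes with a parameter $\mu_k\searrow0$, and takes one backtracking gradient step on the resulting function $F_k$. The main theorem [1, Thm. III.6] states that $\liminf_k\|\nabla F_k(x_k)\|=0$ under a descent assumption. It comes with a rate [1, Lem. III.5] and a guarantee on DC critical points [1, Thm. III.2, Rem. III.7].

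We prove all of these statements by writing the Moreau envelope as

$$
{}^{\mu}\psi(z)=\min_{v\in\mathbb R^n}\Big\{\psi(z-\mu v)+\frac\mu2\|v\|^2\Big\}. \tag{2}
$$

This form has no singularity at $\mu=0$. If $\psi$ is $L$-Lipschitz, adding $L^2\mu/2$ makes the expression in braces nondecreasing in $\mu\ge0$ for every fixed $v$. Consequently, neither the gradient step nor the reduction of $\mu$ can increase the surrogate plus $L_f^2\mu/2$, and this quantity never falls below $\inf F$. The main theorem (Theorem III.5) follows from this observation and the usual bound on backtracking stepsizes.

**Related works.** The conference paper [1] omits proofs. They are supplied in its extended version [2], which is the closest work to ours and builds on the case $g\equiv0$ treated in [3], [4] (see also [5]). Table I lists the auxiliary results used in this line of work and what replaces them here.

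TABLE I: Ingredients of the convergence analysis

| Purpose | Earlier work | This paper |
|---|---|---|
| Comparing surrogates with each other and with $F$ | Two estimates on envelopes [4, Lem. 4.1], [5, Fact II.5] | One monotonicity statement, proved by completing a square |
| Passing to a critical point | A gradient consistency theorem [4, Thm. 4.4], limiting subdifferentials and subdifferential regularity [2, Fact II.2] | A limit in one convexity inequality |
| Convergence for phase retrieval | Verification of the descent assumption for particular losses [2, Prop. III.3] | No verification (Theorem IV.2) |

The simplification lies in deriving all of the nonsmooth analysis from (2). The individual devices have precedents:

- Summing Armijo inequalities and bounding the stepsize from below are standard; see [2, Lem. III.4] for the latter.
- The properties in Lemma III.2 are known. For the convex case of (a), with the same constant, see [6, Prop. 2.3] and the references there.
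- The rescaling in (2) is familiar from the Hopf–Lax formula [7, Sec. 3.3.2].
- Adding a multiple of $\mu$ to a smoothed cost to obtain a monotone quantity appears in [8].
- Taking limits of subgradient inequalities is classical [9, Sec. 24]; see also [10] for smoothing of weakly convex functions.
- The path length argument in Section IV is borrowed from trust-region theory [11].

**Notation.** We write $\mathbb N=\{1,2,\dots\}$, and use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. The Jacobian matrix of $\mathfrak S$ at $x$ is $\mathrm D\mathfrak S(x)$, and $\operatorname{dist}(0,S):=\inf_{s\in S}\|s\|$.

## II. PRELIMINARY

**Definition II.1** (Regular subdifferential [12, Def. 8.3]). For $\phi:\mathbb R^d\to\mathbb R$, we write $u\in\partial\phi(\bar x)$ if

$$
\phi(x)\ge\phi(\bar x)+\langle u,x-\bar x\rangle+o(\|x-\bar x\|)\qquad(x\to\bar x).
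$$

**Definition II.2** (DC critical point [1], [13]). The *DC critical points* of Problem I.1 are the points $\bar x$ with

$$
0\in\partial(h+f\circ\mathfrak S)(\bar x)-\partial(g\circ\mathfrak S)(\bar x).
$$

**Definition II.3** (Moreau envelope). For an $\eta$-weakly convex $\psi:\mathbb R^n\to\mathbb R$, set ${}^0\psi:=\psi$ and

$$
{}^{\mu}\psi(z):=\min_{w\in\mathbb R^n}\Big\{\psi(w)+\frac1{2\mu}\|w-z\|^2\Big\}\qquad(0<\mu<\eta^{-1}). \tag{3}
$$

The minimum is attained by strong convexity. Substituting $w=z-\mu v$ gives (2), which holds trivially for $\mu=0$ as well.

Beyond elementary calculus and convexity, we quote only the following fact. It is needed even to state the algorithm.

**Fact II.4** ([14, Cor. 3.4]). If $\psi:\mathbb R^n\to\mathbb R$ is $\eta$-weakly convex and $0<\mu<\eta^{-1}$, then ${}^{\mu}\psi$ is continuously differentiable.

## III. CONVERGENCE OF VARIABLE SMOOTHING FOR DC COMPOSITE PROBLEM

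### A. Properties of Smooth Surrogate Function

**Definition III.1** (Surrogate function [1]). For $0\le\mu<\eta^{-1}$, let

$$
F^{\langle\mu\rangle}:=h+({}^{\mu}f-{}^{\mu}g)\circ\mathfrak S. \tag{4}
$$

In particular, $F^{\langle0\rangle}=F$.

The main theorem of [1] and its rate require only part (a) of the next lemma. Parts (b) and (c) serve to identify limit points.

**Lemma III.2.** Let $\psi:\mathbb R^n\to\mathbb R$ be $L$-Lipschitz and $\eta$-weakly convex, and let $\mu$ range over $[0,(2\eta)^{-1}]$.

- (a) ${}^{\mu}\psi(z)$ is nonincreasing in $\mu$, while ${}^{\mu}\psi(z)+L^2\mu/2$ is nondecreasing in $\mu$. In particular, $0\le\psi-{}^{\mu}\psi\le L^2\mu/2$.
- (b) ${}^{\mu}\psi$ is $L$-Lipschitz.
- (c) ${}^{\mu}\psi+\eta\|\cdot\|^2$ is convex.

*Proof.* The first assertion of (a) is immediate from (3), where the choice $w=z$ gives ${}^{\mu}\psi\le{}^0\psi$. For the others, put

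$$
q_\mu(z,v):=\psi(z-\mu v)+\frac\mu2\|v\|^2 .
$$

(a) For $0\le\nu\le\mu$, the Lipschitz continuity of $\psi$ gives

$$
q_\mu(z,v)-q_\nu(z,v)+\frac{L^2}2(\mu-\nu)\ \ge\ \frac{\mu-\nu}2\,\big(\|v\|-L\big)^2\ \ge\ 0 .
$$

(b) Each $q_\mu(\cdot,v)$ is $L$-Lipschitz.

(c) By the parallelogram law,

$$
q_\mu(z,v)+\eta\|z\|^2=\Big(\psi+\frac\eta2\|\cdot\|^2\Big)(z-\mu v)+\frac\eta2\|z+\mu v\|^2+\frac\mu2(1-2\eta\mu)\|v\|^2,
$$

which is jointly convex in $(z,v)$.

In each case, minimizing over $v$ gives the claim by (2). ∎

We can now relate the gradients of the surrogates to DC criticality.

**Theorem III.3** (cf. [1, Thm. III.2]). In Problem I.1, let $x_k\to\bar x$ and $(0,\eta^{-1})\ni\mu_k\to0$, and put $F_k:=F^{\langle\mu_k\rangle}$. Then

$$
\operatorname{dist}\big(0,\ \partial(h+f\circ\mathfrak S)(\bar x)-\partial(g\circ\mathfrak S)(\bar x)\big)\le\liminf_{k\to\infty}\|\nabla F_k(x_k)\|. \tag{5}
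$$

*Proof.* Discarding finitely many terms, we may assume $\mu_k\le(2\eta)^{-1}$. Write $z_k:=\mathfrak S(x_k)$, $\bar z:=\mathfrak S(\bar x)$ and $J:=\mathrm D\mathfrak S(\bar x)$. The vectors $u_k:=\nabla\,{}^{\mu_k}f(z_k)$ and $v_k:=\nabla\,{}^{\mu_k}g(z_k)$ are bounded by Lemma III.2(b). Pass to a subsequence that attains the limit inferior in (5) and along which $u_k\to u$ and $v_k\to v$. Along it,

$$
\nabla F_k(x_k)\to\big(\nabla h(\bar x)+J^Tu\big)-J^Tv .
$$

By Lemma III.2(c), for every $w\in\mathbb R^n$,

$$
{}^{\mu_k}f(w)\ge{}^{\mu_k}f(z_k)+\langle u_k,w-z_k\rangle-\eta\|w-z_k\|^2 .
$$

Since ${}^{\mu_k}f\to f$ uniformly by Lemma III.2(a), it follows that

$$
f(w)\ge f(\bar z)+\langle u,w-\bar z\rangle-\eta\|w-\bar z\|^2 .
$$

Substitute $w=\mathfrak S(x)=\bar z+J(x-\bar x)+o(\|x-\bar x\|)$ and add the first-order expansion of $h$. By Definition II.1, the result says that $\nabla h(\bar x)+J^Tu\in\partial(h+f\circ\mathfrak S)(\bar x)$. The same argument gives $J^Tv\in\partial(g\circ\mathfrak S)(\bar x)$, and (5) follows. ∎

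### B. The Algorithm and Its Convergence Analysis

Let the smoothing parameters $\mu_k\in(0,(2\eta)^{-1}]$ and the initial trial stepsizes $\gamma_{\mathrm{init},k}$ satisfy, for some $\sigma>0$,

$$
\mu_{k+1}\le\mu_k,\qquad\mu_k\to0,\qquad\sum_{k=1}^\infty\mu_k=\infty,\qquad\gamma_{\mathrm{init},k}\ge\sigma\mu_k. \tag{6}
$$

**Algorithm 1** (Variable smoothing with backtracking [1], [2]). Choose $x_1\in\mathbb R^d$ and $\rho,c\in(0,1)$. For $k=1,2,\dots$:

1. Put $F_k:=F^{\langle\mu_k\rangle}$ and $d_k:=\nabla F_k(x_k)$.
2. Let $\gamma_k$ be the first number $\gamma$ among $\gamma_{\mathrm{init},k},\ \rho\gamma_{\mathrm{init},k},\ \rho^2\gamma_{\mathrm{init},k},\dots$ such that
$$
F_k(x_k-\gamma d_k)\le F_k(x_k)-c\gamma\|d_k\|^2. \tag{7}
$$
3. Put $x_{k+1}:=x_k-\gamma_kd_k$.

The search for $\gamma_k$ terminates. Indeed, (7) is trivial if $d_k=0$. Otherwise it holds for all small $\gamma$, because its left side equals $F_k(x_k)-\gamma\|d_k\|^2+o(\gamma)$ and $c<1$.

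**Assumption III.4** (Descent assumption [1, Asm. III.3]). There are $\varpi_1,\varpi_2>0$ such that, with $\kappa_\mu:=\varpi_1+\varpi_2/\mu$,

$$
F^{\langle\mu\rangle}(y)\le F^{\langle\mu\rangle}(x)+\langle\nabla F^{\langle\mu\rangle}(x),y-x\rangle+\frac{\kappa_\mu}2\|y-x\|^2 \tag{8}
$$

for all $x,y\in\mathbb R^d$ and $\mu\in(0,(2\eta)^{-1}]$.

**Theorem III.5** (Convergence theorem). Apply Algorithm 1 to Problem I.1 under (6) and Assumption III.4. Put

$$
\Delta:=F_1(x_1)+\frac{L_f^2\mu_1}2-\inf F,\qquad\theta:=\min\Big\{\sigma,\ \frac{2\rho(1-c)}{\varpi_1\mu_1+\varpi_2}\Big\}.
$$

Then

$$
\sum_{k=1}^\infty\mu_k\|\nabla F_k(x_k)\|^2\le C:=\frac{\Delta}{c\,\theta}, \tag{9}
$$

and the following hold.

- (a) For all $\underline k\le\bar k$ in $\mathbb N$,
$$
\min_{\underline k\le k\le\bar k}\|\nabla F_k(x_k)\|\le\sqrt{\frac{C}{\sum_{k=\underline k}^{\bar k}\mu_k}}\,.
$$
- (b) $\liminf_{k\to\infty}\|\nabla F_k(x_k)\|=0$.
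- (c) There is a subsequence of $(x_k)$ along which $\nabla F_k(x_k)\to0$. All cluster points of any such subsequence are DC critical.

*Proof.* *Step 1 (descent).* Define

$$
\Phi(x,\mu):=F^{\langle\mu\rangle}(x)+\frac{L_f^2\mu}2 .
$$

By Lemma III.2(a), both ${}^{\mu}f+L_f^2\mu/2$ and $-{}^{\mu}g$ are nondecreasing in $\mu$, and hence so is $\Phi$. Together with $\Phi(\cdot,0)=F$ and (7), this gives

$$
\inf F\le\Phi(x_{k+1},\mu_{k+1})\le\Phi(x_{k+1},\mu_k)\le\Phi(x_k,\mu_k)-c\gamma_k\|d_k\|^2 .
$$

Summing over $k$, we obtain

$$
c\sum_{k=1}^\infty\gamma_k\|d_k\|^2\le\Delta. \tag{10}
$$

*Step 2 (stepsize).* Either $\gamma_k=\gamma_{\mathrm{init},k}\ge\sigma\mu_k$, or $t:=\gamma_k/\rho$ violates (7). In the second case, (8) yields

$$
-ct\|d_k\|^2<F_k(x_k-td_k)-F_k(x_k)\le\Big(-t+\frac{\kappa_{\mu_k}t^2}2\Big)\|d_k\|^2,
$$

so that $t>2(1-c)/\kappa_{\mu_k}\ge2(1-c)\mu_k/(\varpi_1\mu_1+\varpi_2)$. In both cases $\gamma_k\ge\theta\mu_k$, and (10) implies (9).

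Restricting the sum in (9) to $\underline k\le k\le\bar k$ gives (a). Since $\sum_k\mu_k=\infty$, (9) also gives (b). Finally, (c) follows from (b) and Theorem III.3. ∎

**Remark III.6** (Relation to earlier statements). In [1], the trial stepsize is a constant $\gamma_{\mathrm{initial}}$, which satisfies (6) with $\sigma=\gamma_{\mathrm{initial}}/\mu_1$. Thus (a), (b) and (c) contain Lemma III.5, Theorem III.6 and Remark III.7 of [1], respectively. As in [2], the upper bound on $\mu_k/\mu_{k+1}$ imposed in [1] is not needed. The trial stepsizes $\gamma_{\mathrm{init},k}\ge\delta/\kappa_{\mu_k}$ allowed in [2, Asm. III.5] are covered by $\sigma=\delta/(\varpi_1\mu_1+\varpi_2)$.

## IV. APPLICATION TO ROBUST PHASE RETRIEVAL

### A. Optimization Model and the Descent Assumption

For $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, the robust phase retrieval model of [1] is

$$
\underset{x\in\mathbb R^d}{\text{minimize}}\quad(f-g)\big((Ax)\odot(Ax)-b\big), \tag{11}
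$$

where $\odot$ is the entrywise product. The inner mapping is not Lipschitz when $A\ne0$. For this reason, Assumption III.4 is checked separately for four particular losses in [1, Prop. IV.2] and [2, Prop. III.3(a)].

The assumption can indeed fail for a quadratic $\mathfrak S$. Take $h=0$, $g=0$, $f=|\cdot|$ and $\mathfrak S(s,t)=st$. Then $F^{\langle\mu\rangle}(s,t)=s^2t^2/(2\mu)$ whenever $|st|\le\mu$. Applying (8) to $x=(s,0)$ and $y=(s,t)$ with small $t\ne0$ would force $\kappa_\mu\ge s^2/\mu$ for every $s\in\mathbb R$.

### B. Convergence without the Descent Assumption

We now show that the asymptotic conclusions require no such check. This extension is not used in Section III. Its starting point is that (8) always holds locally, with constants of the form given in [1, Rem. III.4].

**Lemma IV.1.** In Problem I.1, for every ball $B\subset\mathbb R^d$ there are $\varpi_1,\varpi_2>0$ such that (8) holds for all $x,y\in B$ and $\mu\in(0,(2\eta)^{-1}]$.

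*Proof.* Let $\varphi_\mu:={}^{\mu}f-{}^{\mu}g$. By (3), ${}^{\mu}f-\|\cdot\|^2/(2\mu)$ is a minimum of affine functions, hence concave. By Lemma III.2(c) and $\eta\le1/(2\mu)$, so is $-{}^{\mu}g-\|\cdot\|^2/(2\mu)$. Therefore

$$
\varphi_\mu(w)\le\varphi_\mu(z)+\langle\nabla\varphi_\mu(z),w-z\rangle+\frac1\mu\|w-z\|^2 .
$$

Take $z=\mathfrak S(x)$ and $w=\mathfrak S(y)$, and let $\ell>0$ be a Lipschitz constant of $\mathfrak S$ on $B$. Then

$$
\|w-z\|\le\ell\|y-x\|,\qquad\|w-z-\mathrm D\mathfrak S(x)(y-x)\|\le\frac{L_{\mathrm D\mathfrak S}}2\|y-x\|^2,
$$

and $\|\nabla\varphi_\mu(z)\|\le L_f+L_g$ by Lemma III.2(b). Adding $h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\frac{L_{\nabla h}}2\|y-x\|^2$ gives (8) with $\varpi_2=2\ell^2$ and any positive $\varpi_1\ge L_{\nabla h}+(L_f+L_g)L_{\mathrm D\mathfrak S}$. ∎

**Theorem IV.2.** Conclusions (b) and (c) of Theorem III.5 hold without Assumption III.4.

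*Proof.* Suppose that (b) fails, so that $\|d_k\|\ge\varepsilon>0$ for all $k\ge k_0$. Step 1 did not use Assumption III.4, and (10) gives

$$
\sum_{k\ge k_0}\|x_{k+1}-x_k\|=\sum_{k\ge k_0}\gamma_k\|d_k\|\le\frac{\Delta}{c\,\varepsilon}.
$$

Hence one ball contains all the points $x_k$ and $x_k-(\gamma_k/\rho)d_k=x_k+(x_{k+1}-x_k)/\rho$. Step 2 uses (8) only at these points, so it applies with the constants of Lemma IV.1. Thus $\sum_k\mu_k\|d_k\|^2<\infty$, which contradicts $\sum_k\mu_k=\infty$. This proves (b), and (c) again follows from Theorem III.3. ∎

In particular, (b) and (c) hold for the model (11) with every loss $f-g$ that is bounded below and satisfies Problem I.1(b). The rate (a) is asserted only under Assumption III.4, as in [1].

## V. CONCLUSION

We proved the convergence theorem of [1], together with its rate and its guarantee on DC critical points, from the rescaled form (2) of the Moreau envelope. Completing a square gives the descent property, and the parallelogram law gives the inequality that identifies limit points. The same argument removes the descent assumption from the asymptotic statements.
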